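# Simplifying Cellular Expressivity Proofs with Stable Colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

The cellular Weisfeiler–Leman (CWL) test sends four kinds of messages between the cells of a complex. Vialle, Einizade, Malliaros and Giraldo proved that the simplified test (sCWL), which keeps only boundary and co-boundary messages, has the same expressive power. Their proof and the later one of Baris simulate each round of one test by two rounds of the other. We give a proof without simulation: a product of two integers shows that the two tests have the same stable colorings, and each test outputs its coarsest one. The same method gives the guarantees of two related tests, and a nine-node counterexample to the conjecture that CWL on maximal cliques is at least as expressive as WL.

## 1 Introduction

The distinguishing power of message-passing graph neural networks is measured by the Weisfeiler–Leman (WL) test [10, 11]. For networks on cell complexes, this role is played by the CWL test [2]. There, a cell hears from its boundary, from its co-boundary, and from the cells with which it shares a boundary or co-boundary cell. The last two channels are expensive, since a cell with $m$ boundary cells generates about $m^2$ messages among them.

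The main theorem of Vialle et al. [1, Theorem 2] says that both expensive channels can be deleted. Its known proofs follow two refinement processes running at different speeds, and translate the colors of one into those of the other. The theorem, however, concerns only the colorings at which the processes stop. This suggests a question: *can the tests be compared without comparing their rounds?*

They can. When sCWL stops, every cell of color $i$ has the same number $p_{ik}$ of co-boundary cells of color $k$, and every cell of color $k$ has the same number $q_{kj}$ of boundary cells of color $j$. A cell of color $i$ therefore reaches other cells of color $j$ through co-boundary cells of color $k$ in exactly

$$p_{ik}\,(q_{kj}-\mathbb 1_{i=j})$$

ways. This number depends only on the colors, so upper messages cannot split a color class. By symmetry, neither can lower messages.

The contributions of this paper are:

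- We prove the equivalence of sCWL and CWL from this count and a one-line induction. The proof is self-contained, compares individual cells, and uses neither topology nor dimension.
- We deduce in a few lines each the boundary and upper adjacency theorem of [2], on which the proof in [1] relied, and the guarantee for the factored test (fCWL) of [1].
- We disprove the maximal clique conjecture of [1] with a stable coloring that has two colors.

## 2 Related Work

Bodnar et al. showed that boundary and upper messages suffice, first for simplicial complexes [4] and then for regular cell complexes [2, Theorem 7]. Choi et al. [5] study such reductions on graded posets. Vialle et al. [1] start from the theorem of [2] and show that $2t$ rounds of sCWL refine $t$ rounds of the boundary and upper rule. Two-for-one simulations also appear in the work of Böker on hypergraphs [6] and of Jogl et al. on graph transformations [7].

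The closest work, and the simplest earlier proof we know, is that of Baris [3, Theorem 4.1 and Corollary 4.2]. It compares the full rule on a graded poset directly with refinement on the Hasse graph, equipped with ranks or edge directions. Its main induction decodes two nested hashes, deletes the receiving cell from each decoded neighborhood, and translates the remaining colors. Baris also shows that the factor two is sharp.

The observation that an upper or lower message crosses two incidences belongs to these works, and our term $-\mathbb 1_{i=j}$ corresponds to the deletion in [3]. Our other ingredients are classical for graphs: color refinement finds the coarsest stable, or *equitable*, partition (see [8]), and walks are counted by multiplying the parameters of such a partition (see [9, Section 9.3]). Our contribution is to use these facts in place of the simulation.

## 3 Preliminaries

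**Notation.** Double braces denote multisets. A *coloring* of a set is any function on it. We say that $c$ *refines* $d$, written $c\sqsubseteq d$, if $d=\varphi\circ c$ for some map $\varphi$. We write $c\equiv d$ if each refines the other, that is, if they have the same color classes.

**Definition 1 (Complex).** A *complex* is a finite set of *cells* with a binary relation $\prec$. The *boundary* and *co-boundary* of a cell $\sigma$ are $\mathcal B(\sigma)=\{\tau:\tau\prec\sigma\}$ and $\mathcal C(\sigma)=\{\tau:\sigma\prec\tau\}$.

In a regular cell complex, $\tau\prec\sigma$ means that $\tau$ is a maximal proper face of $\sigma$. The tests read nothing else about the space.

**Definition 2 (Messages [2]).** For a coloring $c$ and a cell $\sigma$, let

$$
\begin{aligned}
c_{\mathcal B}(\sigma)&=\{\!\{c(\tau):\tau\in\mathcal B(\sigma)\}\!\},\\
c_{\mathcal C}(\sigma)&=\{\!\{c(\tau):\tau\in\mathcal C(\sigma)\}\!\},\\
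c_{\uparrow}(\sigma)&=\{\!\{(c(\tau),c(\delta)):\delta\in\mathcal C(\sigma),\ \tau\in\mathcal B(\delta)\setminus\{\sigma\}\}\!\},\\
c_{\downarrow}(\sigma)&=\{\!\{(c(\tau),c(\delta)):\delta\in\mathcal B(\sigma),\ \tau\in\mathcal C(\delta)\setminus\{\sigma\}\}\!\}.
\end{aligned}
$$

The last two multisets have one entry for each pair $(\tau,\delta)$. The proof in [1] also allows $\tau=\sigma$, and we cover both conventions.

**Definition 3 (CWL and sCWL tests [1, 2]).** The two *update rules* send a coloring $c$ to the tuple-valued colorings

$$\mathrm{CWL}(c)=(c,c_{\mathcal B},c_{\mathcal C},c_\downarrow,c_\uparrow),\qquad \mathrm{sCWL}(c)=(c,c_{\mathcal B},c_{\mathcal C}).$$

The test with rule $R$ colors two complexes $X$ and $Y$ in parallel, that is, it runs on their disjoint union.

- *Initialization:* $c^0$ is constant.
- *Color refinement:* $c^{t+1}=\mathrm{HASH}\circ R(c^t)$, with HASH injective.
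- *Termination:* once $c^{t+1}\equiv c^t$, the test outputs $c^R=c^t$. It *distinguishes* $X$ and $Y$ if their histograms under $c^R$ differ.

The test terminates because color classes can only split. If $c\sqsubseteq d$, then equal histograms under $c$ give equal histograms under $d$. Hence a test with a finer output is *at least as expressive*: it distinguishes every pair that the other does.

**WL test.** On graphs, the same scheme is run on the nodes with $\mathrm{WL}(c)=(c,c_{\mathcal N})$, where $c_{\mathcal N}(v)$ is the multiset of colors of the neighbors of $v$.

**Definition 4 (Stable coloring).** A coloring $c$ is *$R$-stable* if $c\sqsubseteq R(c)$, that is, if cells of equal color receive equal messages under $R$.

The proofs of the three theorems below are in Appendix A.

## 4 Stable Colorings and Maximal Cliques

### 4.1 Cell Complex Expressivity Theory

We keep the theorem numbering of [1]. The first statement was an input to the proof given there. Here it is a by-product.

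**Theorem 1 (Bodnar et al. [2]).** *On regular cell complexes, the rule $U(c)=(c,c_{\mathcal B},c_\uparrow)$ satisfies $c^U\equiv c^{\mathrm{CWL}}$.*

The second statement is the main theorem.

**Theorem 2 (Vialle et al. [1]).** *For any two complexes, $c^{\mathrm{sCWL}}\equiv c^{\mathrm{CWL}}$. In particular, sCWL and CWL distinguish exactly the same pairs of regular cell complexes.*

The third concerns a test that also reads the edges of an underlying graph.

**Definition 5 (fCWL test [1]).** Let a graph be lifted to a complex whose $0$-cells are its nodes, so that nodes have empty boundary. The rule $\mathrm{fCWL}(c)$ equals $(c,c_{\mathcal C},c_{\mathcal N})$ on nodes and $(c,c_{\mathcal B},c_{\mathcal C})$ on other cells. Each entry is labeled by its kind of message, so tuples of the two types are distinct.

**Theorem 3 (Vialle et al. [1]).** *If WL distinguishes two graphs, or CWL distinguishes their lifts, then fCWL distinguishes them.*

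### 4.2 Maximal Cliques

**Definition 6 (Maximal clique complex [1]).** This complex has one cell for each node and one for each maximal clique of a graph. Its relations are $v\prec K$ for each node $v$ in a maximal clique $K$.

Vialle et al. conjecture that CWL on this complex distinguishes every pair of graphs that WL does [1, Remark 2 and Appendix C]. A single stable coloring with equal histograms certifies that CWL fails on a pair, so a counterexample can be checked without running the test. Appendix B gives one.

**Proposition 1.** *There are two connected graphs on nine nodes that WL distinguishes, but whose maximal clique complexes CWL does not distinguish.*

## 5 Discussion

### 5.1 Comparison with Earlier Proofs

The table lists what each proof of Theorem 2 requires.

| Proof | Imported theorem | Inductions | Central step |
|---|---|---|---|
| Vialle et al. [1] | Theorem 1 | One per direction, plus those behind Theorem 1 | Match co-boundaries by a bijection and transport multisets across rounds $2t+2$, $2t+1$, $2t$ |
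| Baris [3] | None | One per direction | Decode two nested hashes, rebuild the messages, and translate round $2t$ of one test into round $t$ of the other |
| This paper | None | One line, shared by all rules and both directions | Multiply two integers for one fixed coloring |

In the earlier proofs, the incidence argument sits inside the induction and involves several colorings at once. In ours, the induction never mentions incidences, and the incidence argument never mentions rounds or hashes.

### 5.2 Limitations

Like the statement of Theorem 2, our proof concerns the outputs of the tests. It does not compare how many rounds they take. For that question, which matters for network depth, one should use the simulations of [1, 3].

## 6 Conclusion

The sCWL and CWL tests agree because they have the same stable colorings. Checking stability also gives the guarantees of the boundary and upper rule and of fCWL. Finally, it shows that the graph messages of fCWL cannot be dropped on maximal clique complexes without losing the WL guarantee.

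# Appendix

## A Proofs

### A.1 Proof of Theorem 2

We first prove the classical fact that a test outputs its coarsest stable coloring. Here $R$ is any of the rules in this paper.

**Lemma 1.** *The output $c^R$ is $R$-stable, and every $R$-stable coloring refines it.*

*Proof.* The first claim is the termination condition. For the second, note that $c\sqsubseteq d$ implies $R(c)\sqsubseteq R(d)$: if $d=\varphi\circ c$, then applying $\varphi$ to each color listed in $R(c)$ gives $R(d)$. Now let $c$ be $R$-stable. It refines the constant coloring $c^0$, and if $c\sqsubseteq c^t$, then

$$c\sqsubseteq R(c)\sqsubseteq R(c^t)\equiv c^{t+1}.\qquad\square$$

**Lemma 2.** *A coloring is sCWL-stable if and only if it is CWL-stable.*

*Proof.* A CWL-stable coloring is sCWL-stable, since $\mathrm{sCWL}(c)$ is part of $\mathrm{CWL}(c)$.

Conversely, let $c$ be sCWL-stable. This means that there are numbers $p_{ik}$ and $q_{ik}$ such that every cell of color $i$ has $p_{ik}$ co-boundary cells and $q_{ik}$ boundary cells of color $k$. For a cell $\sigma$ of color $i$, the pair $(j,k)$ occurs

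$$p_{ik}\,(q_{kj}-\mathbb 1_{i=j})\ \text{ times in } c_\uparrow(\sigma),\qquad q_{ik}\,(p_{kj}-\mathbb 1_{i=j})\ \text{ times in } c_\downarrow(\sigma).$$

Indeed, in Definition 2 we first choose $\delta$ of color $k$ and then $\tau$ of color $j$. The excluded cell $\sigma$ is among the candidates for $\tau$ exactly when $i=j$. (If $\tau=\sigma$ is allowed, omit the indicators.) Both counts depend on $\sigma$ only through its color, so $c$ is CWL-stable. $\square$

**Proof of Theorem 2.** Each of $c^{\mathrm{sCWL}}$ and $c^{\mathrm{CWL}}$ is stable for its own rule, and hence for the other rule by Lemma 2. By Lemma 1, each refines the other. $\square$

**Remark 1.** Finiteness serves only to make the tests terminate. On an infinite, locally finite complex, take the sequence $c^R(\sigma)=(c^t(\sigma))_{t\ge0}$ as the output. This coloring is stable: the rule reads finitely many cells at any two given cells, and for large $t$ the colorings $c^t$ and $c^R$ partition those cells in the same way. The rest of the proof is unchanged.

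### A.2 Proof of Theorem 1

In a regular cell complex, no cell has exactly one boundary cell. Otherwise its boundary sphere would be the closure of a single cell, which is a ball.

Let $c$ be $U$-stable. All cells of a given color $k$ then have the same number $b_k$ of boundary cells. Let $n$ be the number of cells of color $k$ in $\mathcal C(\sigma)$. If $b_k=0$, then $n=0$. Otherwise $b_k\ge2$, and $c_\uparrow(\sigma)$ has $n(b_k-1)$ entries with second coordinate $k$, or $nb_k$ if $\tau=\sigma$ is allowed. Dividing, as in [2], we see that $c(\sigma)$ determines $n$.

Thus $c$ is sCWL-stable, and so CWL-stable by Lemma 2. Conversely, CWL-stable colorings are $U$-stable, since $U(c)$ is part of $\mathrm{CWL}(c)$. Lemma 1 gives $c^U\equiv c^{\mathrm{CWL}}$. $\square$

### A.3 Proof of Theorem 3

Let $f=c^{\mathrm{fCWL}}$. By stability, no node shares its color with a non-node cell. Since nodes have empty boundary, $f$ is sCWL-stable, so $f\sqsubseteq c^{\mathrm{CWL}}$ by Lemmas 2 and 1. The restriction of $f$ to the nodes is WL-stable, so it refines $c^{\mathrm{WL}}$ by Lemma 1.

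If the two inputs have equal histograms under $f$, they also have equal histograms under its restriction to the nodes. They therefore have equal histograms under both $c^{\mathrm{CWL}}$ and $c^{\mathrm{WL}}$. $\square$

## B Conjecture Discussion

**Proof of Proposition 1.** Let $G$ have the squares of a $3\times3$ board as nodes, adjacent when they share a row or a column. Its maximal cliques are the three rows and the three columns.

Let $H$ have nodes $u_i,v_i,w_i$ for $i\in\mathbb Z/3\mathbb Z$, and let its edges be those of the six triangles

$$\{v_i,w_i,u_i\},\qquad\{v_i,w_i,u_{i+1}\}.$$

The nodes $u_i$ are pairwise non-adjacent. Hence every clique with at least two nodes contains some $v_i$ or $w_i$, and lies in one of the two triangles displayed for that $i$. These six triangles are therefore the maximal cliques of $H$.

Both graphs are connected. All degrees in $G$ equal $4$, whereas $v_i$ has degree $3$ in $H$, so WL distinguishes them.

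Each graph has nine nodes and six maximal cliques. In both, every node lies in two maximal cliques and every maximal clique has three nodes. On the disjoint union of the two complexes, the coloring with the two colors "node" and "clique" is thus sCWL-stable and has equal histograms. By Lemmas 2 and 1 it refines $c^{\mathrm{CWL}}$, so CWL does not distinguish the complexes. $\square$

**Remark 2.** The computation reported in [1, Appendix C] found no counterexample among connected graphs with at most nine nodes. The pair above conflicts with that report under the definitions stated there. We have not examined the implementation.
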